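# A Short Proof of the Near-Optimal Hardness of Directed Edge-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis proved the following for every fixed $0<\epsilon<1/2$. Given a directed graph with $m$ arcs and a set of source-sink pairs, it is NP-hard to tell whether all the pairs, or at most a fraction $1/m^{1/2-\epsilon}$ of them, can be joined by edge-disjoint paths. Their proof relies on the Fortune–Hopcroft–Wyllie theorem on two disjoint paths and on the Jordan curve theorem. We give a short proof that assumes only the NP-hardness of SAT. It repeats two local operations: one removes a forbidden pair of arcs, and the other exchanges two neighbors in a list.

**Keywords:** directed graphs, edge-disjoint paths, forbidden pairs, hardness of approximation.

## 1 Introduction

An instance of the directed *edge-disjoint paths* problem (EDP) consists of a directed graph with $m$ arcs and $k$ pairs of vertices $(s_1,t_1),\dots,(s_k,t_k)$. A set of pairs is *routable* if each pair in it can be given a path from $s_i$ to $t_i$ so that no two of these paths share an arc. The task is to find a largest routable set. All paths in this paper are directed and simple, and a single vertex counts as a path.

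EDP has an $O(\sqrt m)$-approximation algorithm [7]. The main theorem of Guruswami et al. [5] shows that the exponent $1/2$ cannot be lowered unless P = NP, even when all pairs are routable. We give a simpler proof of this theorem, with the same gap and with a deterministic reduction.

### 1.1 Overview of Our Results

The proof in [5] has two parts: a hard problem with two pairs, which is quoted, and a construction that creates the gap. The exposition in [6, Section 4.3] follows the same plan. We prove both parts, and in each we replace the analysis of a large graph by the analysis of a single operation.

**Two pairs:** Fortune, Hopcroft and Wyllie [3] proved that the directed problem is NP-hard already for two pairs. Their reduction combines variable gadgets, clause gadgets and a stack of switches, and its analysis follows the paths through the assembled graph. The recent extension to paths with congestion [1] keeps this design.

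We show instead that one constraint of the form "do not use both of these arcs" can be removed from an *arbitrary* two-pair instance by adding eight vertices. The verification consists of five forced moves. Hardness then follows from the encoding of SAT by forbidden pairs, due to Gabow, Maheshwari and Osterweil [4]. No variable gadgets are needed, and no two switches ever have to be examined together. Our gadget is the core of the switch of [3]. The idea of tracing one path forward and the other backward also comes from there.

**Creating the gap:** In [5], a copy of the two-pair instance is placed at every crossing of a triangular grid. To analyze a routing, one passes to a plane drawing of the grid, closes one path into a curve, applies the Jordan curve theorem, and lifts the resulting crossing back to a copy. Shepherd and Vetta [9] use this grid with capacities that help to locate the crossing. Chalermsook, Laekhanukit and Nanongkai [2] study configurations of paths in such a grid to obtain hardness for acyclic graphs. Their proof starts from the inapproximability of independent set, and does not route all pairs in the YES case.

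We attach the copies one at a time, each to two neighbors in a list. The only fact about crossings that we need is that exchanging two neighbors changes the relative order of no other pair. No drawing, coordinates or topology are involved. The exchanges are those of the bubble sort network [8], and the resulting graph is essentially that of [5], so the simplification here lies in the description and the proof. Włodarczyk [10] also wires copies of a disjoint paths instance into layers and argues by induction, to obtain constant gaps in the parameterized setting.

### 1.2 Organization

Section 2 removes forbidden pairs and deduces hardness for two pairs. Section 3 creates the gap. A reader who prefers to quote [3], as the original proof does, needs only Section 3.

## 2 Forbidden Pairs and Two Disjoint Paths

We work first with vertex-disjoint paths, subject to side constraints.

PROBLEM: 2PATH-FP

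INSTANCE: A directed graph, possibly with parallel arcs; four distinct vertices $x_1,y_1,x_2,y_2$; and a set $F$ of *forbidden pairs*, each consisting of two different arcs.

QUESTION: Are there vertex-disjoint paths $P$ from $x_1$ to $y_1$ and $Q$ from $x_2$ to $y_2$ that together use at most one arc of each forbidden pair?

**Proposition 2.1** *An instance of* 2PATH-FP *with $F\neq\emptyset$ can be transformed in polynomial time into an instance with the same answer, one fewer forbidden pair, 8 more vertices and 16 more arcs.*

**Proof:** Pick $\{e_1,e_2\}\in F$. Subdivide each $e_i$ into three arcs, and let the middle arc $(u_i,v_i)$ take over the name $e_i$ and its place in all forbidden pairs. This does not affect the answer, and a solution visits $u_i$ or $v_i$ only if it uses $e_i$. Call this the old instance.

Now delete $\{e_1,e_2\}$ from $F$. Add four vertices $x,y,w_1,w_2$ and the arcs of the four paths

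$$
\begin{aligned}
A_1&:\ x\to w_1\to u_1\to x_1, &\qquad B_1&:\ y_2\to v_1\to w_2\to y,\\
A_2&:\ x\to w_2\to u_2\to x_1, &\qquad B_2&:\ y_2\to v_2\to w_1\to y.
\end{aligned}
$$

The new instance asks for paths from $x$ to $y_1$ and from $x_2$ to $y$.

A solution $(P,Q)$ of the old instance misses some $e_i$, and so it misses $u_i$ and $v_i$. The concatenations $A_iP$ and $QB_i$ then solve the new instance.

Conversely, let $(P',Q')$ solve the new instance. The two rows of the display are symmetric, so assume that $P'$ begins with $x\to w_1$. In each line below there are exactly two candidates, and the first is already known to lie on the other path.

| Move | Candidates | Forced choice |
|---|---|---|
| $Q'$ enters $y$ from | $w_1$ or $w_2$ | $w_2$ |
| $P'$ leaves $w_1$ for | $y$ or $u_1$ | $u_1$ |
| $Q'$ enters $w_2$ from | $x$ or $v_1$ | $v_1$ |
| $P'$ leaves $u_1$ for | $v_1$ or $x_1$ | $x_1$ |
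| $Q'$ enters $v_1$ from | $u_1$ or $y_2$ | $y_2$ |

Thus $P'=A_1P$ and $Q'=QB_1$, where $P$ runs from $x_1$ to $y_1$ and $Q$ from $x_2$ to $y_2$. Since $P'$ and $Q'$ are simple and disjoint, neither $P$ nor $Q$ meets $\{w_1,w_2\}$, uses an arc into $x_1$, or uses an arc out of $y_2$. This excludes every added arc, so $P$ and $Q$ lie in the old graph. They avoid $u_1$, and hence $e_1$. They respect the other forbidden pairs because $P'$ and $Q'$ do. ∎

Following [5], let 2DIRPATH be the problem of deciding whether a directed graph $H$ with four distinct vertices $x_1,y_1,x_2,y_2$ contains *edge-disjoint* paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$.

**Corollary 2.1** (Fortune, Hopcroft and Wyllie) 2DIRPATH *is NP-hard.*

**Proof:** Given a CNF formula with clauses $C_1,\dots,C_r$, where $r\ge1$, take vertices $x_1=c_0,c_1,\dots,c_r=y_1$. For each literal of $C_j$, add an arc from $c_{j-1}$ to $c_j$ labeled by that literal. Add two more vertices $x_2,y_2$ and the arc $(x_2,y_2)$. Forbid every pair of arcs with complementary labels. A solution of this 2PATH-FP instance is a choice of one literal from each clause with no two choices complementary. It exists exactly when the formula is satisfiable.

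Apply Proposition 2.1 until $F$ is empty. If the formula has $\ell$ occurrences of literals, this takes at most $\ell^2$ steps and leaves $O(\ell^2)$ arcs. Repeated arcs can now be discarded.

Finally, split the vertices in the usual way. Replace each vertex $v$ by an arc $(v^-,v^+)$ and each arc $(u,v)$ by $(u^+,v^-)$, and take $x_i^-$ and $y_i^+$ as terminals. Two paths are vertex-disjoint before the splitting exactly when the corresponding paths are edge-disjoint after it. ∎

## 3 Hardness of Approximating EDP

**Theorem 1** (Guruswami et al. [5, Theorem 1]) *Fix $0<\epsilon<1/2$. Among directed* EDP *instances with $m$ arcs and $k$ pairs, it is NP-hard to tell those in which all $k$ pairs are routable from those in which every routable set has at most $k/m^{1/2-\epsilon}$ pairs.*

**Remark:** The bound $\epsilon<1/2$ loses nothing, since for larger $\epsilon$ every instance satisfies the second condition.

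**Proof of Theorem 1:** Let $H$ be an instance of 2DIRPATH with $h$ arcs. We may assume $h\ge2$, since otherwise the answer is NO. Set $k=h^{\lceil1/\epsilon\rceil}$.

We build a graph together with a list $z_1,\dots,z_k$ of some of its vertices. At the start, the graph consists of isolated vertices $s_1,\dots,s_k$, and $z_i=s_i$. For $1\le j<k$, a *swap at $j$* is the following operation:

> Add a fresh copy of $H$ and the two *connecting arcs* $(z_j,x_1)$ and $(z_{j+1},x_2)$ into it. Then reset $z_j$ to the vertex $y_2$ of this copy, and $z_{j+1}$ to its vertex $y_1$.

Perform swaps at the $\binom k2$ positions

$$1,2,\dots,k-1;\quad 1,2,\dots,k-2;\quad\dots;\quad 1. \tag{1}$$

Note that exchanging entries $j$ and $j+1$ of a list, for each $j$ of (1) in turn, reverses the list: the $i$th block carries the original $i$th entry from the front to position $k+1-i$. After the last swap, put $t_i=z_{k+1-i}$. The final graph with the pairs $(s_i,t_i)$ is our EDP instance.

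**Claim 1** *If $H$ is a YES instance, then all $k$ pairs are routable.*

**Proof:** Start with the one-vertex paths $s_1,\dots,s_k$. At a swap at $j$, extend the paths ending in positions $j$ and $j+1$ along the connecting arcs, and then along a solution in the new copy of $H$. The $k$ paths stay edge-disjoint, and these two exchange positions. Since (1) reverses the list, the path from $s_i$ finishes at $t_i$. ∎

Call two edge-disjoint paths an *inversion* if one runs from $s_a$ to $z_c$ and the other from $s_b$ to $z_d$, where $a<b$ and $c>d$. Routing any two pairs of the final instance gives an inversion.

**Claim 2** *If there is an inversion at some stage of the construction, then $H$ is a YES instance.*

**Proof:** There is no inversion at the start. Consider the first swap after which there is one, say a swap at $j$, and let $a,b,c,d$ be as above.

No arc leaves the new copy. Hence a path ending in a position outside $\{j,j+1\}$ lies in the old graph. A path ending in position $j$ or $j+1$ runs in the old graph to the old $z_j$ or $z_{j+1}$, takes a connecting arc, and then stays in the copy. Let $c'$ and $d'$ be the positions in the old list at which the old parts of our two paths end. These parts are not an inversion, so $c'\le d'$.

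Passing from $c,d$ to $c',d'$ moves positions only within $\{j,j+1\}$. This would preserve the inequality $c>d$ if either position lay outside that set. Therefore $c=j+1$ and $d=j$. The two paths use different connecting arcs, so $c'=j$ and $d'=j+1$. Thus the first path crosses the copy from $x_1$ to $y_1$, and the second from $x_2$ to $y_2$, with no arc in common. ∎

By the two claims, all $k$ pairs are routable if $H$ is a YES instance, and no two pairs are routable together otherwise. The number of arcs is

$$m=(h+2)\binom k2\le hk^2\le k^{2+\epsilon},$$

so the construction takes polynomial time for fixed $\epsilon$. Since $(2+\epsilon)(1/2-\epsilon)<1$, we have $1<k/m^{1/2-\epsilon}$. The theorem now follows from Corollary 2.1. ∎

**Corollary 3.1** *For each fixed $0<\epsilon<1/2$, approximating directed* EDP *within a factor of $m^{1/2-\epsilon}$ is NP-hard.*

**Proof:** The instances above have $k/m^{1/2-\epsilon}>1$. Such an approximation therefore routes at least two pairs exactly when $H$ is a YES instance. ∎
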